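# On the Generic Failure of Market Selection with Countably Many States, and Its Repair

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feldman (1990) asked whether traders with consistent priors might become financially dominant, and so restore the convergence to rational expectations that Bayesian learning generically lacks. We answer this question for exchange economies with complete markets, finitely many traders, an aggregate endowment bounded above and away from zero, and countably many states per period. No incumbents with *tail-continuous* preferences can restore convergence. This class includes discounted expected utility with any prior, and every strictly monotone Mackey continuous utility. For a residual set of i.i.d. laws and priors of an entrant, the entrant repeatedly acquires almost the whole endowment, and prices come near those appropriate to every law.

Without tail continuity the answer is reversed. Given any forecasting rule and the utility indices of expected utility opponents with a common discount factor, we construct one trader with concave recursive preferences. Whatever the opponents believe, she makes prices correct in time average at every process for which the rule is correct in time average. One such trader covers all stationary ergodic processes. For a constant aggregate endowment we characterize the families of processes on which rational expectations can be enforced by an arbitrary trader, by a tail-continuous trader, and by an expected utility trader. The three answers coincide with finitely many states and all differ with countably many.

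JEL Classification Numbers: C11, D53, D83, D84.

## 1. INTRODUCTION

Two arguments are commonly offered for expecting prices to reflect the true probabilities in the long run. One is that agents learn. The other is that agents who fail to learn lose their wealth to those who succeed.

The first argument is fragile when the outcome space is infinite. Freedman (1965) showed, for countable spaces, that posterior beliefs fail to converge for a residual set of true laws and priors. Feldman (1990) extended the result to complete, separable metric spaces and to actions in bandit problems. In closing, Feldman turned to the second argument. Crediting Neil Wallace, he suggested that under suitable assumptions on preferences and technology the agents with consistent priors might take over the economy and determine its limiting prices. He also asked whether such a conclusion would survive small changes in parameters and beliefs.

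Subsequent work supports the suggestion when there are finitely many states. Sandroni (2000) and Blume and Easley (2006) showed that complete markets favor accurate beliefs among equally patient expected utility maximizers. In particular, a Bayesian survives for almost every parameter value under her own prior. Kogan, Ross, Wang and Westerfield (2017) separate survival from price impact, and Massari (2019) treats a continuum of traders. Condie (2008) and Guerdjikova and Sciubba (2015) study the survival of ambiguity averse traders.

Feldman's question calls for a different kind of statement. Can one trader, specified in advance, make prices correct at *every* law in a large family, against *all* beliefs of the others? We study this question in complete-market exchange economies with countably many states and a bounded aggregate endowment.

In Section 3 we show that, for the family of i.i.d. laws, the answer is negative for every finite group of incumbents whose preferences satisfy a weak continuity condition. Their priors, patience and risk aversion are irrelevant. Outside a σ-compact set of true laws, an entrant with a generic prior makes prices as erratic as Freedman's posteriors.

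In Section 4 we construct a trader for whom the answer is positive when the others maximize expected utility with the same discount factor. She has logarithmic utility, except that she gives no credit for continuation values more than a specified amount above her worst case. Prices are then correct in time average whenever her forecasts are, and approximately correct when her forecasts are approximately correct. The true process need not be stationary. For i.i.d. laws, under restrictions on aggregate risk or on the others' utilities, she also survives and prices converge without averaging.

In Section 5 the aggregate endowment is constant, and we obtain exact conditions for a trader to make prices correct in time average on a family of processes.

| Such a trader exists with | General family | Family $\Theta$ of i.i.d. laws |
|---|---|---|
| unrestricted preferences | iff it can be forecast in time average | always |
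| tail-continuous preferences | iff, in addition, the states obey a common growth bound | iff $\Theta$ lies in a σ-compact set |
| expected utility | iff it has an almost sure universal code | iff some law $r$ has $KL(\theta,r)<\infty$ for all $\theta\in\Theta$ |

Several ingredients have precedents. A market of logarithmic traders behaves like a Bayesian mixture (see, e.g., Beygelzimer, Langford and Pennock (2012)). Freedman and Diaconis (1983) showed that mixing a consistent prior with a point mass can destroy consistency, and Ryabko and Hutter (2006) give related examples for general predictors. These examples are the closest antecedents of Section 3, whose category argument follows Freedman's. The idea that a cautious bettor can discipline forecasts appears in Shafer and Vovk (2001) and Kosoy (2017). There the bets are prescribed; here they must arise from fixed preferences in an intertemporal equilibrium. That subexponential likelihood ratios yield merging in time average is known from Lehrer and Smorodinsky (1996). The divergence condition in the table comes from source coding; see Kieffer (1978) and Györfi, Páli and van der Meulen (1994). Our existence proof adapts Bewley (1972).

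## 2. NOTATION AND MATHEMATICAL PRELIMINARIES

### 2.1. *Notational Conventions and Definitions*

The state space is $Z=\{1,2,\dots\}$. The set $\Lambda$ of probability measures on $Z$ carries the $\ell^1$ norm $\|\cdot\|$, and the set $\mathcal M(\Lambda)$ of priors carries the weak topology. Both spaces are Polish. We write $E_\theta f=\sum_z\theta(z)f(z)$, and $KL$ for Kullback–Leibler divergence.

Let $H$ be the set of finite histories, including the empty history $\varnothing$. A history $h$ has length $|h|$, largest state $\max h$ (zero if $h=\varnothing$), and successors $hz$. Its *subtree* consists of $h$ and all its extensions. Along a path we write $h_t=(z_1,\dots,z_t)$.

A *process* is a probability $P$ on $Z^\infty$. Its cylinder probabilities are $P(h)$, and $P_h\in\Lambda$ is the conditional law of the next state, chosen arbitrarily if $P(h)=0$. A *belief* is a process giving every history positive probability. The i.i.d. process with marginal $\theta$ is $\theta^\infty$, and a prior $\mu$ induces $m^\mu=\int\theta^\infty\mu(d\theta)$. A subscript $h_t$ is abbreviated to $t$.

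Put $\operatorname{Av}(y_t)=\limsup_n n^{-1}\sum_{t<n}y_t$. If the functions $f_h:Z\to\mathbf R$ have oscillation $O((1+|h|)^{1/3})$, the martingale strong law gives

$$n^{-1}\sum_{t<n}\big[f_t(z_{t+1})-E_{P_t}f_t\big]\to0\qquad P\text{-a.s.}\tag{2.1}$$

### 2.2. *The Economy*

The aggregate endowment is $e:H\to[e_-,e_+]$, where $0<e_-\le e_+<\infty$. There are traders $i=0,\dots,I$, with $I\ge1$. Trader $i$ owns $a_ie$, where $a_i>0$ and $\sum_i a_i=1$.

A *plan* is a bounded function $c:H\to[0,\infty)$. Trader $i$ has a utility $U_i$ on plans, with values in $[-\infty,\infty)$ and finite at $a_ie$. An *equilibrium* consists of nonzero summable prices $q:H\to[0,\infty)$ and plans with $\sum_i c^i=e$, such that $c^i$ maximizes $U_i$ subject to $q\cdot c\le a_i\,q\cdot e$. All budget constraints then bind.

Fix $\beta\in(0,1)$. An *expected utility trader* has

$$U_i(c)=\sum_h\beta^{|h|}m^i(h)\,u_i(c(h)).$$

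Here $m^i$ is a belief. The index $u_i$ is strictly increasing, strictly concave and continuously differentiable on $(0,\infty)$, with $u_i'(0+)=\infty$ and $u_i(0)=u_i(0+)$. If such a trader is present, then $q>0$. Transfers between pairs of histories show that her consumption is positive and that, for some $\lambda_i>0$,

$$q(h)=\lambda_i\beta^{|h|}m^i(h)\,u_i'(c^i(h)).\tag{2.2}$$

The one-period prices at $h$ are $Q_h(z)=q(hz)/q(h)$.

### 2.3. *The Market Belief*

In this subsection suppose that (2.2) holds for every trader. Scale $q$ so that $\sum_i\lambda_i=1$, and define

$$p=\sum_i\lambda_im^i,\qquad s^i(h)=\frac{\lambda_im^i(h)}{p(h)},\qquad \xi(h)=\frac{q(h)}{\beta^{|h|}p(h)}.$$

Thus $\xi(h)=s^i(h)u_i'(c^i(h))$ for every $i$.

For a nonzero vector $y\ge0$ and $a\in[e_-,e_+]$, maximize $\sum_i y_iu_i(c^i)$ subject to $\sum_i c^i=a$, omitting traders with zero weight. Let $\Phi(y,a)$ be the common value of $y_iu_i'(c^i)$ at the solution, and set $\Phi(0,a)=0$. Then $\xi(h)=\Phi(s(h),e(h))$. The *rational expectations prices* for $\theta\in\Lambda$ are

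$$R_h(\theta)(z)=\beta\,\theta(z)\,\frac{\Phi(s(h),e(hz))}{\Phi(s(h),e(h))}.$$

These prices would rule, at the current distribution of consumption, if every trader's forecast were $\theta$. If $e$ is constant, they equal $\beta\theta$. We measure the departure from rational expectations by

$$\Delta_h(\theta)=\|Q_h-R_h(\theta)\|+\sum_ic^i(h)\,\|m^i_h-\theta\|.$$

It is small when prices are nearly correct and every trader is either nearly correct or negligible. Finally, put

$$\xi_-=\min_i\frac{u_i'(e_+)}{I+1},\qquad \xi_+=\max_iu_i'\Big(\frac{e_-}{I+1}\Big).$$

LEMMA 2.1. (i) $\xi_-\le\xi(h)\le\xi_+$.

(ii) *For each $\delta>0$ there is $M_\delta$, depending only on $\delta$, $e_\pm$ and the $u_i$, such that*

$$\Delta_h(\theta)\le\delta+M_\delta\sum_is^i(h)\|m^i_h-\theta\|.$$

(iii) *Let $P$ be any process and $\rho=\operatorname{Av}\|p_t-P_t\|$. Then, $P$-a.s.,*

$$\operatorname{Av}\Big(\sum_is^i(h_t)\|m^i_t-P_t\|\Big)\le\rho+(I+1)\sqrt\rho .$$

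*Proof.* (i) In the problem defining $\Phi$, some trader receives at least $e_-/(I+1)$, and some trader has weight at least $\|y\|/(I+1)$. Hence $\xi_-\|y\|\le\Phi(y,a)\le\xi_+\|y\|$.

(ii) The function $\Phi$ is homogeneous of degree one in $y$. It is continuous at $y=0$ by these bounds. It is continuous elsewhere because the first-order conditions pass to limits and have a unique solution. Uniform continuity on $\{\|y\|\le1\}\times[e_-,e_+]$ and homogeneity give, for each $\gamma>0$, a constant $M$ with

$$|\Phi(y,a)-\Phi(y',a)|\le\gamma(\|y\|+\|y'\|)+M\|y-y'\|.$$

Since $p_h(z)s^i(hz)=s^i(h)m^i_h(z)$, we have

$$Q_h(z)=\beta\,\Phi\big((s^i(h)m_h^i(z))_i,\,e(hz)\big)/\xi(h).$$

Replacing each $m^i_h$ by $\theta$ in this formula gives $R_h(\theta)(z)$. Summing the preceding inequality over $z$ bounds the first term of $\Delta_h$. For the second term, note that $c^i(h)\ge\gamma$ implies $s^i(h)\ge\xi_-/u_i'(\gamma)$. Therefore $c^i(h)\le\gamma+e_+u_i'(\gamma)s^i(h)/\xi_-$. Take $\gamma$ small.

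(iii) Write $f(z)=s^i(hz)\in[0,1]$. Then $E_{p_h}f=s^i(h)$ and $E_{p_h}|f-s^i(h)|=s^i(h)\|m_h^i-p_h\|$. Hence

$$\big(s^i(h)\|m^i_h-p_h\|\big)^2\le E_{p_h}f^2-s^i(h)^2\le E_{P_h}f^2-s^i(h)^2+\|p_h-P_h\|.$$

By (2.1), telescoping and the Cauchy–Schwarz inequality, $\operatorname{Av}(s^i(h_t)\|m_t^i-p_t\|)\le\sqrt\rho$. Now use the triangle inequality. ■

## 3. GENERIC NONCONVERGENCE OF PRICES

### 3.1. *Assumptions and Results*

A utility $U$ is *tail-continuous* if for every $\varepsilon>0$ there is a finite $F\subset H$, containing $\varnothing$, with the following property. Every plan $c\le e$ with $U(c)>-\infty$ is strictly improved by adding $\varepsilon$ to $c(\varnothing)$ and replacing $c(h)$ by $\min\{c(h),\varepsilon\}$ for all $h\notin F$.

Expected utility is tail-continuous for every belief and every discount factor in $(0,1)$. The gain at date zero is at least $u(e_++\varepsilon)-u(e_+)$, and the loss is at most $|u(e_+)-u(\varepsilon)|\sum_{h\notin F}\beta^{|h|}m(h)$.

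A real-valued Mackey continuous utility that is strictly increasing in $c(\varnothing)$ is also tail-continuous. On order intervals the Mackey topology is the compact topology of pointwise convergence. The gain at date zero therefore has a positive minimum, and uniform continuity supplies $F$.

In this section traders $0,\dots,I-1$ are *incumbents* with arbitrary tail-continuous utilities. Their total consumption is $C(h)$. Trader $I$, the *entrant*, is an expected utility trader with index $u$ and belief $m$. If she were alone and her forecast were $\eta$, prices would be

$$R^*_h(\eta)(z)=\beta\,\eta(z)\,u'(e(hz))/u'(e(h)).$$

Call $(\theta,\mu)\in\Lambda\times\mathcal M(\Lambda)$ *erratic* if $m^\mu$ is a belief and the following holds $\theta^\infty$-a.s. in every equilibrium with $m=m^\mu$. For every $\eta\in\Lambda$ and $\delta>0$, the set of dates at which

$$C(h_t)+\|Q_t-R^*_t(\eta)\|<\delta$$

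has upper density one.

THEOREM 3.3. *Fix the endowments, the tail-continuous utilities of the incumbents, and the entrant's $u$ and $\beta$. The erratic pairs form a residual subset of $\Lambda\times\mathcal M(\Lambda)$. Furthermore, there is a σ-compact $K\subset\Lambda$ such that, for every $\theta\notin K$, the pair $(\theta,\mu)$ is erratic for a residual set of $\mu$.*

The theorem applies to incumbents with priors that are consistent at every $\theta$, such as the tail-free priors of Freedman (1963). It applies even if they are more patient than the entrant. The Appendix shows that equilibria exist when the incumbents are expected utility traders.

### 3.2. *Proof of the Theorem*

LEMMA 3.1. *There is $\kappa>0$, independent of $m$ and of the equilibrium, such that $q(h)\ge\kappa\beta^{|h|}m(h)q(\varnothing)$.*

*Proof.* Let $c$ be the entrant's plan and $b=a_Ie_-$. Her budget equation and (2.2) give

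$$\sum_h\beta^{|h|}m(h)u'(c(h))(c(h)-b)\ge0.$$

Each factor $u'(c(h))(c(h)-b)$ is at most $u'(b)e_+$. So $u'(c(\varnothing))(b-c(\varnothing))\le u'(b)e_+/(1-\beta)$. Considering the cases $c(\varnothing)\ge b/2$ and $c(\varnothing)<b/2$ gives a uniform upper bound on $u'(c(\varnothing))$. Since $u'(c(h))\ge u'(e_+)$, the claim follows from (2.2). ■

The next lemma says that after a sufficiently remote state the entrant is very likely to own the market. The meaning of "remote" does not depend on her belief. Put $D(h)=C(h)+\|Q_h-R_h^*(m_h)\|$.

LEMMA 3.2. *For every $N$ and $\delta>0$ there is an integer $L=L(N,\delta)$ such that, for every belief $m$ and every equilibrium, the set*

$$B=\{h:\ |h|\le N,\ \max h>L,\ D(h)>\delta\}$$

*satisfies $\sum_{h\in B}m(h)\le\delta$.*

*Proof.* For $0<\gamma<1$ with $2\sqrt\gamma\le e_-/2$, define

$$X(h)=(C(h)-\gamma)_++\sum_zQ_h(z)\,(C(hz)-\gamma)_+.$$

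Suppose $X(h)\le\gamma$. Then $C(h)\le2\gamma$, and the set $A=\{z:C(hz)>2\sqrt\gamma\}$ satisfies $\sum_{z\in A}Q_h(z)\le\sqrt\gamma$. By (2.2),

$$Q_h(z)=\beta\,m_h(z)\,\frac{u'(e(hz)-C(hz))}{u'(e(h)-C(h))}.$$

On $A$ we have $R^*_h(m_h)(z)\le Q_h(z)u'(e_-/2)/u'(e_+)$. Off $A$, the displayed ratio approaches $u'(e(hz))/u'(e(h))$ uniformly as $\gamma\to0$. We can therefore fix $\gamma$, depending only on $\delta$, $u$ and $e_\pm$, so that $X(h)\le\gamma$ implies $D(h)\le\delta$.

Let $\varepsilon\le\gamma$. Apply tail continuity with $\varepsilon/I$ to each incumbent, and let $L\geq 1$ bound all states occurring in the resulting finite sets. Each improved plan must cost more than the equilibrium plan. Summing over the incumbents gives

$$\sum_{\max h>L}q(h)(C(h)-\varepsilon)_+\le\varepsilon q(\varnothing).$$

Hence $\sum_{\max h>L}q(h)X(h)\le2\varepsilon q(\varnothing)$. Since $X>\gamma$ on $B$, Lemma 3.1 yields $\sum_Bm(h)\le2\varepsilon/(\kappa\beta^N\gamma)$. Take $\varepsilon$ small. ■

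*Proof of* THEOREM 3.3. Let $\delta_j=2^{-j}$, and choose $n_j$ with $(1-\delta_j)^{n_j}\le\delta_j$. Put

$$N_j=jn_j,\qquad \rho_j=\delta_j^{N_j+2},\qquad L_j=\max\{j,\,L(N_j,\delta_j\rho_j)\}.$$

Define

$$K=\{\theta:\ \theta(z>L_j)\le\delta_j\text{ for all large }j\}.$$

This is a countable union of closed, tight sets, so it is σ-compact. Compact subsets of $\Lambda$ are nowhere dense, so $\Lambda\setminus K$ is dense.

For $\eta\in\Lambda$, let $G_j(\eta)$ be the set of pairs $(\theta,\mu)$ for which the following event has $\theta^\infty$-probability greater than $1-2\delta_j$:

$$\max h_t>L_j,\quad m^\mu(h_t)>\rho_j\theta^\infty(h_t),\quad\|m^\mu_t-\eta\|<3\delta_j\qquad\text{for all }t\in[n_j,N_j].\tag{3.1}$$

For a fixed history of length $N_j$, these conditions are open in $(\theta,\mu)$; for the last one use Scheffé's lemma. The probability of (3.1) is thus lower semicontinuous, and $G_j(\eta)$ is open.

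Fix $\theta\notin K$. Let $\mu_0$ be concentrated on laws supported in some common finite set; such priors are dense. There are arbitrarily large $j$ for which $L_j$ exceeds every element of that set and $\theta(z>L_j)>\delta_j$. For these $j$ put

$$\theta'=(1-\delta_j)\eta+\delta_j\theta,\qquad\mu=(1-\delta_j)\mu_0+\delta_j\operatorname{Dirac}(\theta').$$

With probability at least $1-\delta_j$, a state above $L_j$ occurs by date $n_j$. Thereafter $m^\mu_t=\theta'$ and $m^\mu(h_t)\ge\delta_j^{t+1}\theta^\infty(h_t)$. So $(\theta,\mu)\in G_j(\eta)$.

It follows that each open set $\bigcup_{j\ge k}G_j(\eta)$ has a dense section at every $\theta\notin K$, and hence is dense. Intersect these sets over $k$ and over a countable dense set of $\eta$. Intersect also with the open, dense conditions $m^\mu(h)>0$, for $h\in H$. The result is residual and has a residual section at each $\theta\notin K$.

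Take a pair in this set, any equilibrium, and $\eta$ in the countable dense set. By Lemma 3.2, the probability that (3.1) holds while $D(h_t)>\delta_j$ for some $t\in[n_j,N_j]$ is at most $\delta_j$. Apply the Borel–Cantelli lemma along the infinitely many $j$ with $(\theta,\mu)\in G_j(\eta)$. Almost surely, for all but finitely many of them,

$$D(h_t)\le\delta_j\quad\text{and}\quad\|m_t^\mu-\eta\|<3\delta_j\qquad\text{for all }t\in[n_j,jn_j].$$

The maps $R_h^*$ are uniformly Lipschitz, so the pair is erratic. ■

## 4. A TRADER WHO RESTORES CONVERGENCE

### 4.1. *Assumptions and Results*

From now on traders $1,\dots,I$ are expected utility traders with discount factor $\beta$ and arbitrary beliefs. We construct trader 0. For each history $h$ she has:

- a forecast $\ell_h:Z\to[0,1]$ with $\|\ell_h\|\le1$;
- a cap $J_h>0$, where $J_h=O((1+|h|)^{1/3})$;
- a nonempty set $Z_h\subset Z$ of states against which she guards.

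She is *fully guarded* if every $Z_h$ equals $Z$. She is *finitely guarded* if every $Z_h$ is finite and every $\ell_h$ is strictly positive. A *guarded* trader is one of these two kinds.

For $f:Z\to[-\infty,\infty)$ bounded above, let $f_*=\inf_{Z_h}f$ and

$$T_hf=(1-\|\ell_h\|)f_*+\sum_z\ell_h(z)\min\{f(z),\,f_*+J_h\},$$

with $T_hf=-\infty$ if $f_*=-\infty$. Write $x=c/e$ for her share of the endowment. Her continuation values satisfy

$$v(h)=(1-\beta)\log x(h)+\beta\,T_hv(h\,\cdot),\tag{4.1}$$

and $U_0(c)=v(\varnothing)$.$^1$ Precisely, $v$ is the unique bounded solution when $x$ is bounded away from zero. In general it is the decreasing limit of the solutions for $x+\delta$ as $\delta\downarrow0$.

Suppose that $\ell_h=m_h$ for a belief $m$, and that the cap is a constant $J$. On plans with $\sup x/\inf x\le\exp J$, she then has exactly the preferences of the logarithmic Bayesian with belief $m$.

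We will show that her equilibrium plan satisfies (2.2) with $u_0=\log$ and an endogenous belief $m^0$. The notation of Section 2.3 therefore applies. Set

$$J^*=\log\frac{3\,\xi_+e_+}{\xi_-e_-}.$$

This number does not depend on anyone's belief.

THEOREM 4.4. *If trader 0 is guarded, an equilibrium exists. For each $\delta>0$ there is $\delta'>0$, depending only on $\delta,\beta,e_\pm$ and $u_1,\dots,u_I$, with the following property. In every equilibrium and for every process $P$, almost surely on the event*

$$J_t\ge J^*\ \text{ and }\ z_{t+1}\in Z_t\quad\text{for all large }t,\tag{4.2}$$

*we have*

$$\operatorname{Av}\big(J_t\|\ell_t-P_t\|\big)\le\delta'\quad\Longrightarrow\quad\operatorname{Av}\big(\Delta_t(P_t)\big)\le\delta .$$

*In particular, the second average is zero whenever the first is.*

THEOREM 4.5. *Let trader 0 be fully guarded. Suppose either that $u_1=\dots=u_I=\log$, or that $e$ is constant and every $1/u_i'$ is convex.*$^2$ *Fix an equilibrium and a process $P$. Consider the event that $J_t\|\ell_t-P_t\|\to0$ and that, for all large $t$, $J_t\ge\log3$ and $\ell_t\le P_t$ pointwise. Almost surely on this event, her share $x(h_t)$ has a positive limit and $\|Q_t-R_t(P_t)\|\to0$.*

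COROLLARY 4.6. (i) *There is a fully guarded trader, depending only on $\beta$ and $e$, for whom $\operatorname{Av}(\Delta_t(\theta))=0$ almost surely at every i.i.d. law $\theta$. This holds in every equilibrium, whatever the number, indices and beliefs of the other traders. Under either hypothesis on the economy in Theorem 4.5, her share has a positive limit and $\|Q_t-R_t(\theta)\|\to0$ almost surely.*

(ii) *Given also $u_1,\dots,u_I$, there is a fully guarded trader for whom $\operatorname{Av}(\Delta_t(P_t))=0$ almost surely at every stationary ergodic $P$, in every equilibrium and for all beliefs of the others.*

### 4.2. *Proof of the Theorems and Corollary*

The operator $T_h$ is monotone and concave, commutes with the addition of constants, and is continuous along decreasing sequences. So (4.1) defines a contraction when $x$ is bounded away from zero, and (4.1) holds for all plans. The value $v(h)$ depends only on the plan in the subtree of $h$. Multiplying that plan by $a>0$ adds $\log a$ to $v(h)$. If $v(\varnothing)$ is finite, then every $v(h)$ is finite and $x>0$. Finally, for every $\theta\in\Lambda$,

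$$|T_hf-E_\theta f|\le J_h\|\ell_h-\theta\|\qquad\text{whenever }\sup f-\inf f\le J_h.\tag{4.3}$$

LEMMA 4.1. *A finitely guarded trader is tail-continuous.*

*Proof.* Fix $\varepsilon\in(0,e_+)$; for larger $\varepsilon$ nothing is truncated. Choose finite sets $Z'_h\supset Z_h$ with $\ell_h(Z\setminus Z_h')\le\delta$. Let $F$ be the finite set of histories of length at most $N$ all of whose steps lie in these sets.

Let $d(h)$ be the fall in $v(h)$ when a plan $c\le e$ of finite utility is truncated at $\varepsilon$ outside $F$. Then $0\le d\le\bar d=\log(e_+/\varepsilon)$. For $h\in F$,

$$d(h)\le\beta\Big(\max_{z\in Z_h'}d(hz)+\bar d\,\delta\Big).$$

So $d(\varnothing)\le\bar d\,(\beta^N+\delta/(1-\beta))$. For small $\delta$ and large $N$ this is less than $(1-\beta)\log(1+\varepsilon/e_+)$, which is a lower bound on the gain at date zero. ■

In an equilibrium, let $W(h)$ be the cost of trader 0's plan on the subtree of $h$.

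LEMMA 4.2. *No plan on the subtree of $h$ costing at most $W(h)$ has continuation value above $v(h)$. Moreover $q(h)c^0(h)=(1-\beta)W(h)$, and (2.2) holds for trader 0 with $u_0=\log$ and some belief $m^0$.*

*Proof.* A plan with higher continuation value could be scaled down slightly and substituted without lowering $v(\varnothing)$. Spending the savings at date zero would then raise her utility, contradicting optimality.

Next multiply $c^0(h)$ by $a$, and the rest of her plan on the subtree by $b$. This changes $v(h)$ by $(1-\beta)\log a+\beta\log b$. Optimality of $a=b=1$ gives $q(h)c^0(h)=(1-\beta)W(h)$, and hence $\sum_zW(hz)=\beta W(h)$. Thus $m^0(h)=W(h)/(\beta^{|h|}W(\varnothing))$ is a belief, and it satisfies (2.2). ■

We will use a simple bet. Given $\pi,\theta\in\Lambda$, let $A=\{z:\theta(z)>\pi(z)\}$ and $d=\theta(A)-\pi(A)=\|\theta-\pi\|/2$. Put $b=1+(d/2)(1_A-\pi(A))$. Since $\log(1+r)\ge r-r^2$ for $|r|\le1/2$,

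$$E_\pi b=1,\qquad\tfrac12\le b\le\tfrac32,\qquad E_\theta\log b\ge\|\theta-\pi\|^2/16.\tag{4.4}$$

We also write $g(h)=v(h)-\log x(h)$ for her equilibrium plan. Rearranging (4.1) gives

$$T_hv(h\,\cdot)-v(h)=\frac{1-\beta}{\beta}\,g(h).\tag{4.5}$$

The next proof shows that mispricing makes her continuation value grow. That value cannot exceed zero, because $x\le1$.

PROPOSITION 4.3. *In every equilibrium and for every process $P$, almost surely on the event (4.2),*

$$\operatorname{Av}\big(\|p_t-P_t\|^2\big)\le\frac{32}{1-\beta}\operatorname{Av}\big(J_t\|\ell_t-P_t\|\big).$$

*Proof.* Let $w$ be the continuation value of the benchmark plan $1/\xi$, whose share is $y=1/(\xi e)$. By Lemma 2.1(i), $w$ takes values in an interval of length $J^*-\log3$.

Fix $h$ with $J_h\ge J^*$, and take $b$ from (4.4) with $\pi=p_h$ and $\theta=P_h$. Consider the plan that consumes $c^0(h)$ at $h$, and consumes

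$$c^0(h)\,\xi(h)\,b(z)/\xi(k)$$

at each $k$ in the subtree of $hz$. Since $q(k)=\beta^{|k|}p(k)\xi(k)$ and $E_{p_h}b=1$, its cost is $q(h)c^0(h)/(1-\beta)=W(h)$. Its continuation value at $h$ is

$$\log x(h)-\beta\log y(h)+\beta\,T_h\big(w(h\,\cdot)+\log b\big).$$

By Lemma 4.2 this is at most $v(h)$. Using (4.5), and then (4.1) for $w$, we obtain

$$T_hv(h\,\cdot)-v(h)\ \ge\ (1-\beta)\,T_h\big(w(h\,\cdot)+\log b\big)+\beta\,T_hw(h\,\cdot)-w(h).\tag{4.6}$$

Both arguments of $T_h$ on the right have oscillation at most $J_h$.

For the left side, let $v_*=\inf_{z\in Z_h}v(hz)$, which is finite. Let $f_h(z)$ be the point of $[v_*,v_*+J_h]$ nearest to $v(hz)$. Then $T_hv(h\,\cdot)\le T_hf_h$, and $f_h(z)\le v(hz)$ for $z\in Z_h$. Applying (4.3) on both sides of (4.6), and then (4.4), gives

$$\frac{1-\beta}{16}\|p_h-P_h\|^2\le\big[E_{P_h}f_h-v(h)\big]-\big[E_{P_h}w(h\,\cdot)-w(h)\big]+2J_h\|\ell_h-P_h\|.$$

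Average this inequality along the path, starting at a date from which the conditions in (4.2) hold. By (2.1) we may replace the two expectations by $f_t(z_{t+1})\le v(h_{t+1})$ and by $w(h_{t+1})$. Both brackets then telescope. Since $v\le0$ and $w$ is bounded, their contribution has nonpositive limit superior. ■

*Proof of* THEOREM 4.4. Existence is Proposition A.1. By the Cauchy–Schwarz inequality and Proposition 4.3,

$$\operatorname{Av}\|p_t-P_t\|\le\big(32\delta'/(1-\beta)\big)^{1/2}.$$

Apply Lemma 2.1(iii), and then Lemma 2.1(ii) with $\delta/2$. Choose $\delta'$ small. ■

*Proof of* THEOREM 4.5. Put $S_h=\sum_zQ_h(z)e(hz)/e(h)$, and let $\pi_h\in\Lambda$ be proportional to the summands. Under either hypothesis $R_h(\theta)(z)=\beta\theta(z)e(h)/e(hz)$. For price convergence it therefore suffices to show that $S_t\to\beta$ and $\|\pi_t-P_t\|\to0$.

We first check that $S_h\le\beta$. In the logarithmic case $q(h)e(h)=\beta^{|h|}p(h)$, so $S_h=\beta$. In the other case each $\varphi_i=1/u_i'$, including $\varphi_0$, is convex and strictly increasing. Jensen's inequality and (2.2) give

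$$\varphi_i\big(E_{\pi_h}c^i(h\,\cdot)\big)\le E_{\pi_h}\varphi_i(c^i(h\,\cdot))=(\beta/S_h)\,\varphi_i(c^i(h)).$$

If $S_h>\beta$, then $E_{\pi_h}c^i(h\,\cdot)<c^i(h)$ for every $i$. This is impossible when $e$ is constant.

Consequently the endowment on the subtree of any $k$ costs at most $q(k)e(k)/(1-\beta)$. Let $b$ be either the constant 1 or the bet (4.4) for $\pi_h$ and $P_h$. Consider the plan with share $x(h)$ at $h$ and constant share $x(h)(\beta/S_h)b(z)$ on the subtree of each $hz$. It costs at most $W(h)$. Lemma 4.2, (4.3) and (4.4) yield

$$g(h)\ge\beta\log(\beta/S_h)\ge0,\qquad g(h)\ge\beta\Big(\frac{\|\pi_h-P_h\|^2}{16}-J_h\|\ell_h-P_h\|\Big),\tag{4.7}$$

the last inequality provided that $J_h\ge\log3$.

If $\ell_h\le P_h$, then $T_hf\le E_{P_h}f$, because $Z_h=Z$. Start at any history of positive probability, and stop at the first date at which $\ell_t\le P_t$ fails. By (4.5), the stopped process $-v(h_t)$ is a nonnegative supermartingale. Before stopping, its expected decrement is at least $(1-\beta)g(h_t)/\beta$. It therefore converges, and the sum of $g(h_t)$ before stopping is finite almost surely.

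There are only countably many starting histories. Thus, almost surely on the event in the theorem, $v(h_t)$ has a finite limit and $g(h_t)\to0$. So $\log x(h_t)$ has a finite limit, and (4.7) gives the convergence of prices. ■

*Proof of* COROLLARY 4.6. (i) Let $\hat\theta_h$ be the empirical distribution. Put $\ell_\varnothing=0$ and

$$\ell_h(z)=\big(\hat\theta_h(z)-|h|^{-1/3}\big)_+,\qquad J_h=(1-\|\ell_h\|)^{-1/2}.$$

For $t\ge1$ we have $1-\|\ell_t\|\ge t^{-1/3}$, so $J_t\le t^{1/6}$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart (1990)) gives

$$\theta^\infty\Big(\sup_z|\hat\theta_t(z)-\theta(z)|>t^{-1/3}\Big)\le2\exp(-t^{1/3}/2).$$

Almost surely, therefore, $\ell_t\le\theta$ eventually and $\ell_t\to\theta$ pointwise. For large $t$ we then have $\|\ell_t-\theta\|=1-\|\ell_t\|\to0$. Hence $J_t\to\infty$ and $J_t\|\ell_t-\theta\|\to0$. Both theorems apply.

(ii) We use the following result of Algoet (1992) and Morvai, Yakowitz and Györfi (1996). There are estimators based on $(z_{-t+1},\dots,z_0)$ that, for every real-valued stationary ergodic process, converge weakly almost surely to the law of $z_1$ given the infinite past. Round their mass to the nearest point of $Z$, and call the resulting rule $\ell$. By Scheffé's lemma and martingale convergence,

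$$\psi_t=\big\|\ell_{(z_{-t+1},\dots,z_0)}-P(z_1\in\cdot\mid z_{-t+1},\dots,z_0)\big\|\to0\quad\text{a.s.}$$

Let $\sigma$ be the shift. Breiman's (1957) ergodic theorem implies that $n^{-1}\sum_{t<n}\psi_t\circ\sigma^t\to0$ almost surely whenever the $\psi_t$ are uniformly bounded and tend to zero almost surely. Thus $\operatorname{Av}\|\ell_t-P_t\|=0$. Apply Theorem 4.4 with the constant cap $J^*$. ■

## 5. EXACT CONDITIONS FOR CONVERGENCE

### 5.1. *General Families of Processes*

In this section $e\equiv1$, so the rational expectations prices are $\beta P_t$. Fix $I$, the shares, and the indices $u_1,\dots,u_I$. A utility $U_0$ *enforces rational expectations* on a family $\mathcal P$ of processes if, for all beliefs $m^1,\dots,m^I$, an equilibrium exists and every equilibrium satisfies

$$\operatorname{Av}\|Q_t-\beta P_t\|=0\qquad P\text{-a.s., for every }P\in\mathcal P.$$

In each of the next three definitions, the stated property must hold $P$-a.s. for every $P\in\mathcal P$. The family is:

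- *forecastable* if some rule $h\mapsto f_h\in\Lambda$ satisfies $\operatorname{Av}\|f_t-P_t\|=0$;
- *bounded in growth* if some sequence of positive integers $L_t$ satisfies $z_t\le L_t$ for all large $t$;
- *codable* if some belief $m$ satisfies $t^{-1}\log[P(h_t)/m(h_t)]\to0$.

For any belief $m$, the ratio $m(h_t)/P(h_t)$ is a nonnegative $P$-supermartingale. The limit inferior in the last definition is therefore automatically nonnegative.

THEOREM 5.1. *Let $e\equiv1$, and let $\mathcal P$ be any family of processes.*

(i) *Some utility enforces rational expectations on $\mathcal P$ iff $\mathcal P$ is forecastable. In that case a fully guarded trader does so.*

(ii) *Some tail-continuous utility does so iff $\mathcal P$ is forecastable and bounded in growth.*

(iii) *Some expected utility trader with discount factor $\beta$ does so iff $\mathcal P$ is codable. In that case her index $u_0$ may be arbitrary.*

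*Proof.* (i) For sufficiency apply Theorem 4.4 with $\ell_h=f_h$, $J_h=J^*$ and $Z_h=Z$. For necessity take any one equilibrium and put $f_h=Q_h/\|Q_h\|$. Then $\|f_h-P_h\|\le2\|Q_h/\beta-P_h\|$.

(ii) For sufficiency, mix $f_h$ with a fixed strictly positive law, giving that law weight $1/(|h|+2)$. Use the result as $\ell_h$, with $J_h=J^*$ and $Z_h=\{1,\dots,L_{|h|+1}\}$. Lemma 4.1 and Theorem 4.4 apply.

For necessity, forecastability follows from (i). Fix any beliefs for traders $1,\dots,I-1$, and regard trader $I$ as the entrant of Section 3. Put $L_t=L(2t,8^{-t})$, using Lemma 3.2.

Given $P\in\mathcal P$, choose strictly positive laws $\eta_h$ with $\|\eta_h-P_h\|\ge1$. Give the entrant the forecasts $m_h=(P_h+\eta_h)/2$. Then $P(h)\le2^{|h|}m(h)$, so the path meets the $t$-th exceptional set of Lemma 3.2 with probability at most $2^{-t}$. Almost surely, for every large $t$ with $z_t>L_t$,

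$$\|Q_r-\beta P_r\|\ge\beta/2-8^{-t}\qquad\text{for all }r\in[t,2t].$$

Enforcement permits this for only finitely many $t$.

(iii) For sufficiency, give trader 0 the coding belief $m$. An equilibrium exists by Proposition A.1, and in any equilibrium $p\ge\lambda_0m$. Let

$$\alpha_t=\sum_z\sqrt{p_t(z)P_t(z)}\le\exp\big(-\|p_t-P_t\|^2/8\big).$$

The process $\sqrt{p(h_n)/P(h_n)}\big/\prod_{t<n}\alpha_t$ is a nonnegative $P$-martingale, and so is almost surely bounded. Hence

$$\sum_{t<n}\|p_t-P_t\|^2\le4\log\frac{P(h_n)}{m(h_n)}+O(1)=o(n).$$

Lemma 2.1 completes the argument.

For necessity, suppose that the trader with belief $m^0$ enforces rational expectations. Fix $P\in\mathcal P$ and put $Y_t=m^0(h_t)/P(h_t)$. If $t^{-1}\log Y_t$ does not tend to zero almost surely, there is $\delta>0$ such that, with positive probability, $Y_t\le\exp(-4\delta t)$ infinitely often. By the maximal inequality and the Borel–Cantelli lemma, almost surely $\sup_{r\ge t}Y_r\le t^2Y_t$ for all large $t$.

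With $\eta_h$ as in (ii), give all the other traders the forecasts

$$m_h=\exp(-\delta)P_h+(1-\exp(-\delta))\eta_h.$$

With positive probability there are then infinitely many $t$ such that

$$m^0(h_r)/m(h_r)\le t^2\exp(-2\delta t)\qquad\text{for all }r\in[t,2t].$$

Along these intervals $s^0(h_r)\to0$ uniformly. Lemma 2.1(ii) gives $\|Q_r-\beta m_r\|\to0$ there. Since $\|m_r-P_r\|\ge1-\exp(-\delta)$, this contradicts enforcement. ■

### 5.2. *Comparison of the Three Conditions*

PROPOSITION 5.2. (i) *If all processes in $\mathcal P$ take values in a common finite set, the three conditions of Theorem 5.1 are equivalent.*

(ii) *A family $\{\theta^\infty:\theta\in\Theta\}$ is always forecastable. It is bounded in growth iff $\Theta$ lies in a σ-compact subset of $\Lambda$. It is codable iff some $r\in\Lambda$ has $KL(\theta,r)<\infty$ for all $\theta\in\Theta$. In that case the coding belief can be induced by a prior.*

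*Proof.* (i) We need only show that forecastability implies codability. Fix a strictly positive $r\in\Lambda$, with minimum $r_0$ on the finite set. For $a\in(0,1)$ let $m^a_h=(1-a)f_h+ar$. On that set,

$$\log\frac{P_h(z)}{m_h^a(z)}\le-\log(1-a)+\frac{\|P_h-f_h\|}{ar_0}.$$

So a mixture of the beliefs $m^{1/2},m^{1/3},\dots$ with positive weights is a code.

(ii) Empirical distributions give forecastability.

If $\Theta\subset\bigcup_t K_t$ with $K_t$ compact and increasing, choose $L_t$ so that $\theta(z>L_t)\le2^{-t}$ on $K_t$. The Borel–Cantelli lemma gives the growth bound. Conversely, a growth bound may be taken increasing, and by independence it forces $\sum_t\theta(z>L_t)<\infty$. For each $n$, the set on which this sum is at most $n$ is closed and tight.

Suppose $r$ has the stated property. We may take it strictly positive. Let $\mu$ charge each of the countably many laws $(1-a)r'+ar$, where $a\in(0,1)$ is rational and $r'$ has finite support and rational masses. Given $\theta\in\Theta$ and $a$, choose $k$ with

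$$\sum_{z>k}\theta(z)\log^+\frac{\theta(z)}{ar(z)}\le a,$$

and choose $r'\ge(1-a)\theta$ on $\{1,\dots,k\}$. Then $KL(\theta,(1-a)r'+ar)\le a-2\log(1-a)$. Since $a$ can be arbitrarily small, the strong law shows that $m^\mu$ is a code.

Conversely, let $m$ be a code. Let $r_t$ be the law of $z_t$ under $m$, and put $r=\sum_{t\geq1}r_t/(t(t+1))$. Under $\theta^\infty$ the variable

$$\frac{m(h_t)}{\theta^\infty(h_t)}\cdot\frac{\theta(z_t)}{r(z_t)}$$

has mean at most $t(t+1)$, so it is eventually at most $t^4$. Because $m$ is a code, $\log[\theta(z_t)/r(z_t)]\le t$ eventually. These logarithms are i.i.d., so their positive part is integrable. ■

The three conditions are distinct. The whole of $\Lambda$ is not σ-compact. Next, partition $Z$ into finite blocks, the $k$-th having at least $\exp(4^k)$ elements. The laws that put mass $2^{-k}$ on a single point of block $k$, for each $k\geq1$, form a compact set. Given any $r$, choosing an $r$-least likely point in each block produces a member of this set with $KL(\theta,r)=\infty$.

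If prices must converge without averaging, expected utility falls short even for laws supported on two states. The next result should be compared with Corollary 4.6(i). Its proof uses the device of sparse errors, as in Ryabko and Hutter (2006).

PROPOSITION 5.3. *Let $e\equiv1$, and let trader 0 be an expected utility trader with discount factor $\beta$. For all but countably many $\theta\in\Lambda$, there are beliefs for the other traders such that, in every equilibrium, $Q_t$ almost surely fails to converge to $\beta\theta$.*

*Proof.* The measures $\theta^\infty$ are carried by disjoint Borel sets, so all but countably many are singular with respect to $m^0$. For such $\theta$ we have $Y_t=m^0(h_t)/\theta^\infty(h_t)\to0$ almost surely. Choose increasing dates $t_k$ with $\theta^\infty(Y_{t_k}>4^{-k})\le2^{-k}$.

Fix a strictly positive $\eta\ne\theta$. Give the other traders the forecasts $(1-\alpha_t)\theta+\alpha_t\eta$, where $\alpha_t=1/2$ at the dates $t_k$ and $\alpha_t=2^{-t-1}$ otherwise. Their likelihood at $t_k$ is at least a constant multiple of $2^{-k}\theta^\infty(h_{t_k})$. Hence $s^0(h_{t_k})\to0$ almost surely, and Lemma 2.1(ii) gives $Q_{t_k}\to\beta(\theta+\eta)/2$. ■

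## 6. CONCLUDING REMARKS

Consistency controls the absolute error of a forecast, whereas a complete market allocates wealth according to likelihood ratios. With infinitely many states, a trader can be very accurate in the first sense and still lose almost everything on a state that she considered remote. Every tail-continuous trader is willing to take such a risk. A guarded trader limits it, and her consistency then passes to prices. She does not owe this to greater patience. Since (2.2) holds for her, a trader whose belief is the true process keeps $s^i(h_t)$ bounded away from zero almost surely.

The results also address Feldman's question about robustness. Theorem 4.4 is uniform over the beliefs of the other traders, and with a fixed cap it tolerates a small persistent error in the guarded trader's forecasts.

We have assumed a countable state space, complete markets and price-taking behavior. We have not treated Feldman's general Polish outcome spaces. Nor do we know whether some other preference yields convergence without averaging, at every i.i.d. law, when the restrictions of Theorem 4.5 are removed.

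## Appendix

A fully guarded trader need not be Mackey continuous, so the summability of prices requires a separate argument.

PROPOSITION A.1. *Suppose that traders $1,\dots,I$ are expected utility traders, possibly with different discount factors, and that trader 0 is either an expected utility trader or guarded. Then an equilibrium exists.*

*Proof.* Work with shares, writing $V_i(x)=U_i(xe)$. Each $V_i$ is concave and nondecreasing. It is finite on plans bounded away from zero, and strictly increasing in $x(\varnothing)$ wherever it is finite. It is also upper semicontinuous for pointwise convergence on bounded sets.

To verify concavity and semicontinuity for a guarded trader, iterate (4.1) for $x+\delta$, starting from zero. Infima, minima and uniformly convergent sums preserve both properties, and the iterates converge uniformly. Then let $\delta\downarrow0$. For expected utility, $V_i$ is the decreasing limit of the continuous functions $V_i(x+\delta)$.

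*Step 1: finitely additive prices.* Let $\alpha$ consist of a positive integer $n$ and a finite partition of $H$ having $\{\varnothing\}$ as a cell. Restrict shares to be constant on cells, and use the continuous utilities $V_i(x+1/n)$. By Arrow and Debreu (1954) this finite economy has an equilibrium. Any surplus of free goods can be given to trader 0, so $\sum_ix_i^\alpha=1$. Represent its prices by a probability $\pi_\alpha$ on $H$.

Direct the indices by refinement and by $n$. Along a subnet, $x_i^\alpha\to x_i$ pointwise, and $\pi_\alpha$ converges weak* to a positive functional $\pi$ on $\ell^\infty(H)$ with $\pi(1)=1$. We have $\sum_ix_i=1$ and

$$V_i(x_i)\ge\limsup V_i(x_i^\alpha+1/n)\ge V_i(a_i)>-\infty.$$

We claim that

$$V_i(y)\ge V_i(x_i)\quad\Longrightarrow\quad\pi(y)\ge a_i.\tag{A.1}$$

Choose a finitely valued $y'$ with $y+\delta\le y'\le y+2\delta$. Then $V_i(y')>V_i(x_i)$. Eventually $y'$ is available and strictly preferred in economy $\alpha$, so $\pi_\alpha(y')>a_i$. Taking limits and letting $\delta\downarrow0$ proves (A.1).

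Taking $y=x_i$ and summing over $i$ shows that $\pi(x_i)=a_i$. If $V_i(y)>V_i(x_i)$, apply (A.1) to a mixture of $y$ with a small amount of the constant plan $a_i/2$. This gives $\pi(y)>a_i$. So each $x_i$ is optimal at $\pi$.

It remains to show that $\inf_F\pi(H\setminus F)=0$, where $F$ ranges over finite sets and we identify sets with their indicators. For then $q(h)=\pi(\{h\})/e(h)$ is an equilibrium price.

*Step 2: tail-continuous traders.* If trader $i$ is tail-continuous, apply (A.1) to her improved plan. This gives $\pi(x_i1_{H\setminus F})\le2\varepsilon/e_-$. Hence

$$\inf_F\pi(x_i1_{H\setminus F})=0.\tag{A.2}$$

By Lemma 4.1, summing over $i$ finishes the proof unless trader 0 is fully guarded. Suppose now that she is. Then (A.2) holds with $1-x_0$ in place of $x_i$.

*Step 3: remote states.* Optimality and the Inada condition give $x_1>0$, so $x_0<1$ everywhere. Her continuation values $v$ are therefore finite and strictly negative.

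Fix $h$, and put $r=\exp v(h1)\in(0,1)$. For $L\geq1$ let $B_L$ be the union of the subtrees of $hz$ with $z>L$. Let $y_L$ equal $r$ on $B_L$ and $x_0$ elsewhere.

This change replaces $v(hz)$ by $v(h1)$ for $z>L$, so it does not lower $\inf_zv(hz)$. It therefore lowers $T_hv(h\,\cdot)$, and hence $V_0$, by at most $\varepsilon_L=J_h\,\ell_h(z>L)$. By homogeneity and (A.1), $\exp(\varepsilon_L)\,\pi(y_L)\ge a_0$. On the other hand,

$$\pi(y_L)=a_0-(1-r)\,\pi(B_L)+\pi\big((1-x_0)1_{B_L}\big).$$

The last term tends to zero by (A.2), and $\varepsilon_L\to0$. Thus $\pi(B_L)\to0$.

*Step 4: remote dates.* Let $H_N=\{h:|h|\ge N\}$. Halving $x_0$ on $H_N$ lowers $V_0$ by $\beta^N\log2$. By homogeneity and (A.1),

$$2^{\beta^N}\big(a_0-\tfrac12\pi(x_01_{H_N})\big)\ge a_0.$$

Together with (A.2), this gives $\pi(H_N)\to0$.

Given $\delta>0$, choose $N$ with $\pi(H_N)<\delta$. Using Step 3 one level at a time, retain finitely many successors of each retained history up to date $N$, discarding subtrees of total mass less than $\delta$. The retained set $F$ is finite, and $\pi(H\setminus F)<2\delta$. ■

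## FOOTNOTES

$^1$ Since $T_h$ is monotone, concave and commutes with constants, this is a recursion of the variational type studied by Maccheroni, Marinacci and Rustichini (2006), applied here to consumption shares.

$^2$ The convexity condition holds for constant relative risk aversion of at least one.

## REFERENCES

Algoet, P. (1992). "Universal Schemes for Prediction, Gambling and Portfolio Selection." *Annals of Probability* 20, 901-941.

Arrow, K. and G. Debreu. (1954). "Existence of an Equilibrium for a Competitive Economy." *Econometrica* 22, 265-290.

Bewley, T. (1972). "Existence of Equilibria in Economies with Infinitely Many Commodities." *Journal of Economic Theory* 4, 514-540.

Beygelzimer, A., J. Langford and D. Pennock. (2012). "Learning Performance of Prediction Markets with Kelly Bettors." arXiv:1201.6655.

Blume, L. and D. Easley. (2006). "If You're So Smart, Why Aren't You Rich? Belief Selection in Complete and Incomplete Markets." *Econometrica* 74, 929-966.

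Breiman, L. (1957). "The Individual Ergodic Theorem of Information Theory." *Annals of Mathematical Statistics* 28, 809-811.

Condie, S. (2008). "Living with Ambiguity: Prices and Survival when Investors Have Heterogeneous Preferences for Ambiguity." *Economic Theory* 36, 81-108.

Feldman, M. (1990). "On the Generic Nonconvergence of Bayesian Actions and Beliefs." BEBR Faculty Working Paper 90-1659, University of Illinois at Urbana-Champaign.

Freedman, D. (1963). "On the Asymptotic Behavior of Bayes' Estimates in the Discrete Case." *Annals of Mathematical Statistics* 34, 1386-1403.

Freedman, D. (1965). "On the Asymptotic Behavior of Bayes Estimates in the Discrete Case II." *Annals of Mathematical Statistics* 36, 454-456.

Freedman, D. and P. Diaconis. (1983). "On Inconsistent Bayes Estimates in the Discrete Case." *Annals of Statistics* 11, 1109-1118.

Guerdjikova, A. and E. Sciubba. (2015). "Survival with Ambiguity." *Journal of Economic Theory* 155, 50-94.

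Györfi, L., I. Páli and E. van der Meulen. (1994). "There Is No Universal Source Code for an Infinite Source Alphabet." *IEEE Transactions on Information Theory* 40, 267-271.

Kieffer, J. (1978). "A Unified Approach to Weak Universal Source Coding." *IEEE Transactions on Information Theory* 24, 674-682.

Kogan, L., S. Ross, J. Wang and M. Westerfield. (2017). "Market Selection." *Journal of Economic Theory* 168, 209-236.

Kosoy, V. (2017). "Forecasting Using Incomplete Models." arXiv:1705.04630.

Lehrer, E. and R. Smorodinsky. (1996). "Compatible Measures and Merging." *Mathematics of Operations Research* 21, 697-706.

Maccheroni, F., M. Marinacci and A. Rustichini. (2006). "Dynamic Variational Preferences." *Journal of Economic Theory* 128, 4-44.

Massari, F. (2019). "Market Selection in Large Economies: A Matter of Luck." *Theoretical Economics* 14, 437-473.

Massart, P. (1990). "The Tight Constant in the Dvoretzky-Kiefer-Wolfowitz Inequality." *Annals of Probability* 18, 1269-1283.

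Morvai, G., S. Yakowitz and L. Györfi. (1996). "Nonparametric Inference for Ergodic, Stationary Time Series." *Annals of Statistics* 24, 370-379.

Ryabko, D. and M. Hutter. (2006). "On Sequence Prediction for Arbitrary Measures." arXiv:cs/0606077.

Sandroni, A. (2000). "Do Markets Favor Agents Able to Make Accurate Predictions?" *Econometrica* 68, 1303-1341.

Shafer, G. and V. Vovk. (2001). "Probability and Finance: It's Only a Game!" New York, Wiley.
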